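# The Price of Leafwise Shape Priors: Treewidth Determines the Rate of Constrained Functional BART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape-constrained functional BART (S-FBART) produces positive, monotone or convex response curves by imposing the shape on every leaf of every tree. We determine the statistical cost of this device. Suppose that the regression map is a sum of interactions of order at most $r$, that its interaction graph has treewidth $w-1$, and that it has smoothness $\alpha\le2$ along the curve and $\beta\le1$ in the covariates. With $N$ observations, the minimax rate is $N^{-1/(2+1/\alpha+r/\beta)}$, whereas the exact worst-case rate of S-FBART is $N^{-1/(2+1/\alpha+w/\beta)}$, both up to logarithms. This holds for every interaction pattern. When $w>r$, the slower rate occurs at a fixed truth, for posterior draws and for the posterior mean. A correct shape prior can therefore be polynomially worse than no shape prior. For Lipschitz increasing curves with pairwise interactions among $p$ covariates, it changes $N^{-1/5}$ into $N^{-1/(p+3)}$, even when the slopes are bounded away from zero. The underlying approximation barrier also applies to oblique trees, tessellations and soft trees. Constraining only the sum of the trees restores the minimax rate adaptively, while every posterior draw keeps the required shape.

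**MSC subject classifications:** Primary 62G20, 62F15; secondary 62R10, 41A29.

**Keywords:** BART, function-on-scalar regression, posterior lower bounds, shape constraints, treewidth.

## 1 Introduction

In many regression problems the response is a curve whose qualitative shape is known. Growth curves increase, intensities are nonnegative, and option prices are convex in the strike. The dependence of such curves on scalar covariates is usually far less clear. A useful method must respect the known shape while discovering whatever simple structure the covariate effects possess.

Bayesian additive regression trees (BART; Chipman et al., 2010) are well suited to the second task. When the regression function is a sum of low-dimensional components, different trees can fit different components. The rate then depends on the dimension of the components (Linero and Yang, 2018; Ročková and van der Pas, 2020), as in the classical theory of Stone (1994). This is a main theoretical reason to prefer a forest to a single tree. The first task is usually handled by giving each tree the required shape, so that the sum inherits it (Bonakdarpour et al., 2018; Chipman et al., 2022).

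Cao, He and Zhang (2025) brought these ideas to function-on-scalar regression. Their FBART attaches a spline to each leaf, and their S-FBART restricts every such spline to a cone. They obtained the same contraction bound for both methods, in terms of the full covariate dimension, assuming for S-FBART that the constraint holds strictly. They asked for minimax rates over different classes of regression maps and whether their method attains them. They also noted that shape constraints often leave rates unchanged.

In this work we answer the question for maps with interaction structure. We find that leafwise constraints can remove the advantage of a forest altogether. The effective covariate dimension of FBART is the interaction order, while that of S-FBART is one plus the treewidth of the interaction graph. The latter can equal the number of covariates even when all interactions are pairwise. We also introduce an ensemble-constrained prior, E-FBART, which enforces the shape exactly and has no such loss.

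The main step is a lower bound for approximation by positive combinations. We construct a nonnegative function with the prescribed interactions and a signed weight that correlates negatively with it. The same weight has positive integral over every convex set that is not very small. Large leaves therefore cannot reproduce the function, however they are placed or shared among trees. Because the certificate is linear, it survives posterior averaging.

Two lines of earlier work are closest to ours. The first concerns local relaxations in optimization. Wainwright and Jordan (2004) showed that they are exact at the level of the treewidth. Atserias, Bulatov and Dalmau (2007) proved a converse for local consistency, and Faenza, Muñoz and Pokutta (2018) proved related limits for extended formulations. Our finite Lemma S.1 is a version of the known argument combining the parity constraints of Tseitin (1968) with the havens of Seymour and Thomas (1993). We express it through pseudo-densities, as in Lee, Raghavendra and Steurer (2015). What is new is the passage to Hölder functions and arbitrary convex leaves with the exact exponent, and from there to posterior rates. The second line concerns posterior lower bounds (Castillo, 2008). Heo and Jeong (2026) combined an approximation bound with control of the total leaf count to show that axis-aligned BART can be slower than a version with rotated trees. We use the same general plan, but our obstruction comes from positivity and is unaffected by rotations.

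Section 2 gives the setting and Section 3 defines E-FBART. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their scope. Complete proofs follow in the Supplementary Materials.

## 2 Methodology

### 2.1 Notation and model setup

We write $[p]=\{1,\dots,p\}$, and $|A|$ for cardinality or Lebesgue measure. Vector inequalities are entrywise. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the model and prior.

We observe
$$
Y_i(t_{ij})=\Xi_0(t_{ij};\mathbf x_i)+\epsilon_{ij},\qquad i\in[n],\ j\in[m].
$$
Here $\mathbf x_i$ is uniform on $[0,1]^p$, $t_{ij}$ is uniform on $[0,1]$, and $\epsilon_{ij}\sim\mathcal N(0,1)$, all independently. The dimension $p$ is fixed and $m$ may depend on $n$. Put $N=nm$ and $L=\log N$, and write $\Xi(\mathbf x)$ for the curve $\Xi(\cdot\,;\mathbf x)$. The loss is
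$$
d_n^2(\Xi,\Xi_0)=\frac1N\sum_{i,j}\{\Xi(t_{ij};\mathbf x_i)-\Xi_0(t_{ij};\mathbf x_i)\}^2 .
$$

For $\nu=0,1,2$, let $\mathcal F_\nu$ consist of the bounded measurable curves that are nonnegative, nondecreasing or convex, respectively. Each $y\in\mathcal F_\nu$ satisfies $\Delta_h^\nu y\ge0$, where $\Delta_hy(t)=y(t+h)-y(t)$ and $\Delta_h^0y=y$. A map $\Xi$ is *$\kappa$-strict* if $\Xi(\mathbf x)-\kappa t^\nu/\nu!\in\mathcal F_\nu$ for all $\mathbf x$.

### 2.2 Review of functional BART

Let $\boldsymbol\phi=(\phi_1,\dots,\phi_J)^\top$ be the B-splines of a fixed order $q\ge3$ on $[0,1]$. The knots $\xi_j$ are equally spaced in the interior and repeated at the boundary. A *forest* has $K$ binary trees with axis-aligned splits. Tree $k$ has leaves $D_k^\ell$ carrying vectors $\boldsymbol\mu_{k\ell}\in\mathbb R^J$, and
$$
\Xi(t;\mathbf x)=\boldsymbol\phi(t)^\top\mathbf c(\mathbf x),\qquad 
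\mathbf c(\mathbf x)=\sum_{k=1}^K\sum_\ell\boldsymbol\mu_{k\ell}\,\mathbb I_{D_k^\ell}(\mathbf x).
$$
We denote the total number of leaves by $S$.

Let $\tau_j=(\xi_{j+1}+\dots+\xi_{j+q-1})/(q-1)$ be the Greville points. Let $\mathbf D\boldsymbol\mu$ be $\nu!$ times the vector of consecutive $\nu$th divided differences of the data $(\tau_j,\boldsymbol\mu(j))$, and put
$$
\mathcal C=\{\boldsymbol\mu:\mathbf D\boldsymbol\mu\ge\mathbf 0\}.
$$
Up to positive row scalings, $\mathbf D$ is the constraint matrix of Cao et al. (2025, Lemma 3.1). That lemma states that $\boldsymbol\mu\in\mathcal C$ implies $\boldsymbol\phi^\top\boldsymbol\mu\in\mathcal F_\nu$.

### 2.3 Prior specification

We use the priors from the theory of Cao et al. (2025), with $K$ fixed. The prior on $J\ge q$ satisfies
$$
e^{-CJ(\log J)^{r_0}}\le\pi(J)\le Ce^{-cJ}
$$
for some $r_0\ge0$. Given $J$, the trees are independent. A node at depth $d$ splits with probability $\gamma^{J\log N+d}$, where $\gamma\in(0,1/2)$. The variable, and then the cutpoint, are drawn uniformly from those available. A cutpoint is available if it is an observed value of that covariate lying strictly inside the corresponding side of the node. A node with no available cutpoint is terminal.

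Under **FBART**, the leaf vectors are independent $\mathcal N(\mathbf 0,\mathbf I_J/K)$. Under **S-FBART**, each of these normal laws is truncated to $\mathcal C$. We write $\Pi_n$ for the posterior and $\widehat\Xi_n$ for its mean.

## 3 Ensemble-Constrained FBART (E-FBART)

Prior knowledge of the shape concerns the regression map, and says nothing about individual leaves. We therefore define **E-FBART** as the FBART prior conditioned on the event
$$
\mathbf c(\mathbf x)\in\mathcal C\quad\text{for all }\mathbf x\in[0,1]^p. \tag{1}
$$
Every prior or posterior draw has the required shape at every covariate value. The backfitting updates remain truncated Gaussian.

**Lemma 3.1.** *Let $\mathbf c_{(k)}$ be the contribution to $\mathbf c$ of all trees except tree $k$, and put $\mathbf b_{k\ell}=-\min_{\mathbf x\in D_k^\ell}\mathbf D\mathbf c_{(k)}(\mathbf x)$, entrywise. Under E-FBART, the leaf vectors of tree $k$ are independent given the data and all other parameters. The law of $\boldsymbol\mu_{k\ell}$ is its Gaussian FBART full conditional, truncated to $\{\mathbf D\boldsymbol\mu\ge\mathbf b_{k\ell}\}$.*

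Indeed, the leaves of tree $k$ partition the cube, so the indicator of (1) equals $\prod_\ell\mathbb I\{\mathbf D\boldsymbol\mu_{k\ell}\ge\mathbf b_{k\ell}\}$. The S-FBART leaf update is obtained by replacing each $\mathbf b_{k\ell}$ with zero.

## 4 Posterior Concentration Results

An *interaction pattern* is a nonempty family $H$ of nonempty subsets of $[p]$. A function is *$H$-additive* if it is a sum, over $e\in H$, of functions of the coordinates in $e$. The *interaction graph* joins two covariates whenever some $e\in H$ contains both.

A tree decomposition of this graph is a tree of subsets of $[p]$, called bags, with two properties. Every vertex and every edge lies in a bag, and the bags containing a given vertex form a subtree. The treewidth is the least possible size of the largest bag, minus one. Set
$$
r=\max_{e\in H}|e|,\qquad w=\text{treewidth}+1 .
$$
Every clique lies in some bag, so $r\le w\le p$.

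For $\alpha\le1$, let $\|y\|_{C^\alpha}=\|y\|_\infty+[y]_\alpha$, where $[\,\cdot\,]_\alpha$ is the Hölder seminorm. For $1<\alpha\le2$, let $\|y\|_{C^\alpha}=\|y\|_\infty+\|y'\|_{C^{\alpha-1}}$. The class $\mathcal A(H)$ consists of the maps $\Xi(\mathbf x)=\sum_{e\in H}\Xi_e(\mathbf x_e)$ such that $\Xi(\mathbf x)\in\mathcal F_\nu$ for all $\mathbf x$ and
$$
\|\Xi_e(\mathbf x_e)\|_{C^\alpha}\le1,\qquad
\|\Xi_e(\mathbf x_e)-\Xi_e(\mathbf x_e')\|_\infty\le\|\mathbf x_e-\mathbf x_e'\|_2^\beta .
$$
The subclass $\mathcal{HC}(H)$ uses the $C^\alpha$ norm in the second inequality as well. Its members belong to the smoothness space of Cao et al. (2025). Define
$$
\varepsilon_{n,d}=N^{-1/(2+1/\alpha+d/\beta)} .
$$
Their contraction bound is $\varepsilon_{n,p}L^{1/2}$. We assume the following throughout.

**Condition 4.1.** We have $0<\alpha\le2$, $\alpha\ge\nu$, $0<\beta\le1$ and $K\ge p+|H|$. Moreover, $m\le n^\zeta$ for some $\zeta<2/(1/\alpha+w/\beta)$.

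For these $\alpha$, the coefficient cone causes no loss in the approximation order of a single curve. Any loss is therefore due to the way trees are combined. The last assumption allows every fixed $m$ and gives
$$
m\varepsilon_{n,r}^2\le m\varepsilon_{n,w}^2\le N^{-c}. \tag{2}
$$

We begin with approximation. An *$M$-grid*, for $M$ a power of two, divides each axis into $M$ intervals of length at most $2/M$. A *grid tree* is a balanced tree whose leaves are the cells of such a grid in some subset of the coordinates.

**Lemma 4.2.** *Fix $\Xi_0\in\mathcal A(H)$, $J\ge q$ and an $M$-grid. In each case below there is a forest $\Xi$ of grid trees, using only the given cutpoints and uniformly bounded coefficients, with $\|\Xi-\Xi_0\|_\infty\lesssim J^{-\alpha}+M^{-\beta}$.*

1. *The forest satisfies (1) and $S\lesssim M^r$.*
2. *Every leaf vector lies in $\mathcal C$ and $S\lesssim M^w$.*
3. *If $\Xi_0\in\mathcal{HC}(H)$ is $\kappa$-strict with $0<\kappa\le1$, every leaf vector lies in $\mathcal C$ and $S\lesssim M^r+\kappa^{-w/\beta}$.*

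See Section S.1 for the proof. The exponent $w$ cannot be improved, even with much more general leaves. A *positive expansion of size $S$* is a map
$$
\sum_{\ell=1}^Sy_\ell(t)u_\ell(\mathbf x),
$$
where $y_\ell\in\mathcal F_\nu$ and each $u_\ell$ is bounded and nonnegative with convex upper level sets. The $u_\ell$ may be indicators of boxes, oblique leaves or Voronoi cells. They may also be products of logistic gates, Gaussian kernels or tensor-product B-splines, all of which are log-concave.

**Theorem 4.3.** *Let $w\ge3$. There exist*

- *(a) a map $\Xi_*\in\mathcal{HC}(H)$, and*
- *(b) when $\alpha=\nu$, a map $\Xi_*\in\mathcal A(H)$ that is $\kappa$-strict for some $\kappa>0$,*

*each with the following property. For all large $S$, every positive expansion $\Xi$ of size $S$ satisfies*
$$
\|\Xi-\Xi_*\|_{L_1([0,1]^{p+1})}\gtrsim S^{-\beta/w}(\log S)^{-13}.
$$

The proof occupies Sections S.2 and S.3. We say that a prior *attains the rate* $\delta_n$ at $\Xi_0$ if, for some $C$,
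$$
\Pi_n\{d_n(\Xi,\Xi_0)>C\delta_n\}\to0\ \text{ in probability},\qquad
\mathbb P\{d_n(\widehat\Xi_n,\Xi_0)>C\delta_n\}\to0 .
$$

**Theorem 4.4.**

1. *FBART and E-FBART attain $\varepsilon_{n,r}L$, uniformly over $\mathcal A(H)$.*
2. *S-FBART attains $\varepsilon_{n,w}L$, uniformly over $\mathcal A(H)$.*
3. *For fixed $\kappa>0$, S-FBART attains $\varepsilon_{n,r}L$ at the $\kappa$-strict members of $\mathcal{HC}(H)$.*
4. *Every estimator $\widetilde\Xi$ satisfies $\sup_{\Xi_0\in\mathcal A(H)}\mathbb E\,d_n^2(\widetilde\Xi,\Xi_0)\gtrsim\varepsilon_{n,r}^2$.*

This is proved in Section S.4. Apart from needing enough trees, the priors use no knowledge of $H$, $\alpha$ or $\beta$. Our main result is that part 2 is exact.

**Theorem 4.5.** *Let $w\ge3$, and let the truth be either of the maps $\Xi_*$ constructed for Theorem 4.3. These maps do not depend on $n$. There are constants $B,C$ such that the S-FBART posterior satisfies*
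$$
\Pi_n\big\{\varepsilon_{n,w}L^{-B}\le d_n(\Xi,\Xi_*)\le C\varepsilon_{n,w}L\big\}\longrightarrow1
$$
*in probability. With probability tending to one, the posterior mean obeys the same two bounds.*

Section S.5 contains the proof. Since $w\le2$ forces $w=r$, the last two theorems cover every pattern.

**Corollary 4.6.** *Up to logarithms, the worst-case rate of S-FBART over $\mathcal A(H)$ is $\varepsilon_{n,w}$. It is minimax if and only if $w=r$. E-FBART is minimax up to logarithms for every $H$.*

**Remark 4.7.** Theorem 4.4(3) shows that the loss disappears under two assumptions together: a fixed margin, and Hölder dependence on $\mathbf x$ in the $C^\alpha$ norm. Maps (a) and (b) show that neither assumption suffices alone. Our minimax statements concern $\mathcal A(H)$. The gap between FBART and S-FBART already occurs in the smaller class $\mathcal{HC}(H)$.

## 5 Illustrations

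The simplest obstruction has three binary variables. On $\{-1,1\}^3$,
$$
1+z_1z_2+z_2z_3+z_1z_3=4\,\mathbb I\{z_1=z_2=z_3\}.
$$
This function is nonnegative and has only pairwise interactions. However, every assignment of two variables extends to one of its zeros, so a nonnegative bivariate function lying below it must vanish. A positive representation needs all three variables at once. Repeating the pattern on an $M$-grid requires about $M^3$ positive leaves, although about $M^2$ signed leaves suffice.

For Lipschitz increasing curves, $\alpha=\beta=\nu=1$, our results give the following worst-case rates, up to logarithms.

| Interactions | $r$ | $w$ | FBART, E-FBART, minimax | S-FBART |
|---|---|---|---|---|
| Main effects only | 1 | 1 | $N^{-1/4}$ | $N^{-1/4}$ |
| Pairs forming a tree | 2 | 2 | $N^{-1/5}$ | $N^{-1/5}$ |
| Pairs forming a cycle | 2 | 3 | $N^{-1/5}$ | $N^{-1/6}$ |
| Neighbours in an $a\times a$ lattice, $a\ge2$ | 2 | $a+1$ | $N^{-1/5}$ | $N^{-1/(a+4)}$ |
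| All pairs | 2 | $p$ | $N^{-1/5}$ | $N^{-1/(p+3)}$ |

In the lattice, each covariate interacts with at most four others, yet the exponent of S-FBART tends to zero as the lattice grows. In the last row, S-FBART has the rate of a model with no interaction structure.

## 6 Discussion

A shape restriction can be placed on each leaf or on the whole ensemble, and we have shown exactly when the choice changes the rate. Theorem 4.3 counts only the total number of terms. The approximation barrier therefore cannot be removed by spreading the leaves over more trees, or by using oblique or soft splits.

The results are asymptotic, and we have not optimized the powers of the logarithm. The posterior statements assume a fixed number of trees and the sampling range in Condition 4.1. For $\alpha>2$, the approximation limits of nonnegative spline coefficients (de Boor and Daniel, 1974) enter as a separate effect. Trees that split on the constrained variable itself, as in monotone BART, are not covered.

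E-FBART requires the minima in Lemma 3.1, which can be expensive for large forests. We make no claim about its running time or mixing. Whether its rate can be achieved at the computational cost of S-FBART remains open.

## Supplementary Materials

We use the following standard B-spline facts (de Boor, 1978): $\phi_j\ge0$, $\sum_j\phi_j=1$, $\sum_j\tau_j\phi_j(t)=t$, $\tau_{j+1}-\tau_j\asymp J^{-1}$, and $|\tau_j-t|\lesssim J^{-1}$ on the support of $\phi_j$. Taylor's formula and the definition of $\mathbf D$ then give
$$
\Big\|\sum_jy(\tau_j)\phi_j-y\Big\|_\infty\lesssim J^{-\alpha}\|y\|_{C^\alpha},\qquad
\|\mathbf D\boldsymbol\mu\|_\infty\lesssim J^2\|\boldsymbol\mu\|_\infty . \tag{3}
$$
Let $\boldsymbol\iota(j)=\tau_j^\nu/\nu!$, so that every entry of $\mathbf D\boldsymbol\iota$ equals one.

### S.1 Proof of Lemma 4.2

Choose a point in each grid interval. Let $\bar{\mathbf x}$ be the resulting representative of the cell containing $\mathbf x$, and put
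$$
\mathbf c_e(\mathbf x)=(\Xi_e(\tau_j;\bar{\mathbf x}_e))_{j\le J},\qquad \mathbf c=\sum_e\mathbf c_e .
$$
By (3), $\boldsymbol\phi^\top\mathbf c$ has the stated error. Also $\mathbf c(\mathbf x)\in\mathcal C$, because $\Xi_0(\bar{\mathbf x})\in\mathcal F_\nu$. We represent $\mathbf c$ in three ways. Unused trees consist of a single zero leaf.

*Part 1.* Use one grid tree for each $\mathbf c_e$.

*Part 2.* Take a tree decomposition with at most $p$ bags, each of size at most $w$. We recall the usual elimination argument: a nonnegative sum $\sum_Ag_A$ of functions of the bags, on a finite product set, is a sum of nonnegative functions of the bags.

To see this, let $A$ be an end bag with neighbour $A'$. The variables in $A\setminus A'$ occur in no other bag. Let $g'$ be the minimum of $g_A$ over these variables. Keep $g_A-g'\ge0$ in $A$, and add $g'$ to $g_{A'}$. The sum over the remaining bags is a partial minimum of the original sum, so it is nonnegative. Induction finishes the argument.

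Applying this to each entry gives $\mathbf D\mathbf c=\sum_A\mathbf g_A$, where $\mathbf g_A\ge\mathbf0$ depends only on the grid cell in the coordinates $A$. Let $\mathbf P\boldsymbol\mu$ list the values at the $\tau_j$ of the polynomial of degree less than $\nu$ that interpolates the first $\nu$ entries of $\boldsymbol\mu$. For $\nu=0$, take $\mathbf P=0$. Then $\mathbf D\mathbf P=0$ and $\mathbf I-\mathbf P=\mathbf R\mathbf D$. Here $\mathbf R$ is a $\nu$-fold weighted cumulative sum, so it has nonnegative entries and $\mathbf D\mathbf R=\mathbf I$. Hence
$$
\mathbf c=\sum_A\mathbf R\mathbf g_A+\sum_e\mathbf P\mathbf c_e ,
$$
and every summand takes values in $\mathcal C$.

Assign each $e$ to a bag containing it, and use one grid tree per bag. The vectors $\mathbf P\mathbf c_e$ are bounded because $\alpha\ge\nu$. The others are bounded because $\mathbf0\le\mathbf R\mathbf g_A\le\mathbf c-\mathbf P\mathbf c$.

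*Part 3.* Take a power of two $M_0\asymp\kappa^{-1/\beta}$, with a sufficiently large constant. If $M\le M_0$, use part 2. Otherwise, keep every $(M/M_0)$th cutpoint and define $\mathbf c_e^0$ and $\mathbf c^0$ on this $M_0$-grid. Then
$$
\mathbf c=(\mathbf c^0-\kappa\boldsymbol\iota)+\sum_e\big(\mathbf c_e-\mathbf c_e^0+\kappa\boldsymbol\iota/|H|\big).
$$
The first term is $H$-additive and lies in $\mathcal C$, so the argument of part 2 represents it with $O(M_0^w)$ leaves. The definition of $\mathcal{HC}(H)$ gives
$$
\|\mathbf D(\mathbf c_e-\mathbf c_e^0)\|_\infty\le CM_0^{-\beta}\le\kappa/|H|.
$$
Each remaining term therefore lies in $\mathcal C$ and needs at most $M^r$ leaves. ∎

### S.2 A certificate against large convex leaves

Assume $w\ge3$. We use the theorem of Seymour and Thomas (1993) that a graph $G$ of treewidth at least $w-1$ has a *haven of order $w$*. This assigns to each vertex set $A$ with $|A|<w$ a connected component $\eta(A)$ of $G-A$, in such a way that $A\subseteq A'$ implies $\eta(A')\subseteq\eta(A)$.

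**Lemma S.1.** *There are a finite set $\Omega=\prod_{v\in[p]}\Omega_v$, an $H$-additive $g:\Omega\to[0,1]$, a function $\psi:\Omega\to[-1,1]$ and $\theta\in(0,1/4]$ such that, for uniform $z\in\Omega$,*
$$
\mathbb E(\psi g)\le-4\theta,\qquad \mathbb E(\psi\mid z_A)\ge4\theta\quad\text{whenever }|A|<w .
$$

*Proof.* Let $G$ be a connected component of the interaction graph with treewidth $w-1$. Vertices outside $G$ receive one-point sets $\Omega_v$ and can be ignored. For $v\in G$, an element $z_v\in\Omega_v$ consists of one bit $z_v(u)$ for each neighbour $u$. Fix a vertex $v_0$, and consider the constraints
$$
z_v(u)=z_u(v)\quad(uv\text{ an edge}),\qquad
\sum_uz_v(u)=\mathbb I\{v=v_0\}\pmod 2\quad(v\in G).
$$
They cannot all hold, since summing the vertex constraints would give $0=1$. Let $n_0$ be the number of constraints, and let $g$ be the number violated, minus one, divided by $n_0$. Then $g$ is $H$-additive with values in $[0,1]$.

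For a vertex $u$, consider the assignments of bits to edges whose vertex parities are $\mathbb I_{\{v_0\}}+\mathbb I_{\{u\}}$ modulo 2. A path from $v_0$ to $u$ gives one such assignment. Choose one uniformly, copy each bit to both ends of its edge, and call the resulting law on $\Omega$ $\rho_u$. Under $\rho_u$, only the vertex constraint at $u$ fails.

For $|A|<w$, let $\rho^A$ be the marginal on $A$ of $\rho_u$, where $u\in\eta(A)$. The choice of $u$ is immaterial. Flipping the bits along a path from $u$ to $u'$ inside $\eta(A)$ carries $\rho_u$ to $\rho_{u'}$ and changes no edge incident to $A$. These marginals are consistent, since for $A\subseteq A'$ we may use the same $u\in\eta(A')$ for both.

The set $\Omega$ is a vector space over $\mathbb F_2$. For a character $\chi$, let $A(\chi)$ be the set of vertices on which it depends, and define
$$
\psi_0=\sum_{|A(\chi)|<w}\big(\mathbb E_{\rho^{A(\chi)}}\chi\big)\,\chi .
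$$
By consistency and Fourier inversion, $\mathbb E(\psi_0\mid z_A)$ is the density of $\rho^A$ whenever $|A|<w$. In particular it is nonnegative, and $\mathbb E\psi_0=1$.

Each constraint involves a set $A$ of at most two vertices, so $|A|<w$, and it holds almost surely under $\rho^A$. Thus $\mathbb E(\psi_0g)=-1/n_0$. Take $\psi$ to be a small positive multiple of $\psi_0+1/(2n_0)$. ∎

**Lemma S.2.** *For every large integer $M$ there are $f:[0,1]^p\to[0,1]$, $\Psi:[0,1]^p\to[-1,1]$ and $V_M\asymp(\log M/M)^w$ with the following properties. The function $f$ is $H$-additive, with components that are bounded by $C$ and are $CM$-Lipschitz. Moreover,*
$$
\int\Psi f\le-2\theta,\qquad 
\int_Q\Psi\ge2\theta|Q|\quad\text{for all convex }Q\subseteq[0,1]^p\text{ with }|Q|>V_M. \tag{4}
$$

*Proof.* Choose independent uniform labels $\sigma_v(i)\in\Omega_v$ for $v\in[p]$ and $0\le i\le M$. Put
$$
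z(\mathbf x)=(\sigma_v(\lfloor Mx_v\rfloor))_{v\in[p]},\qquad \Psi=\psi\circ z .
$$
Let $b_M=C_1\log M$, with $C_1$ chosen below, and let $V_M=2(b_M/M)^w$.

*One convex set.* Fix a convex $Q$ with $|Q|>V_M/2$, and let $X$ be uniform on $Q$. Let $A$ be the set of axes on which the projection of $Q$ has length at most $b_M/M$. Since $|Q|\le(b_M/M)^{|A|}$, we have $|A|<w$.

If the projection on axis $v$ has length $l$, the density of $X_v$ is at most $p/l$. This is because the closure of $Q$ contains two cones of total height $l$ over any section perpendicular to that axis. Thus, for $v\notin A$,
$$
p_{v,i}:=\mathbb P(\lfloor MX_v\rfloor=i)\le p/b_M .
$$
Condition on the labels of the axes in $A$. By Lemma S.1, the average $|Q|^{-1}\int_Q\Psi$ has conditional mean at least $4\theta$. Changing $\sigma_v(i)$ changes it by at most $2p_{v,i}$, and $\sum_{v\notin A}\sum_i4p_{v,i}^2\le4p^2/b_M$. The bounded differences inequality gives
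$$
\mathbb P\Big(\int_Q\Psi<3\theta|Q|\Big)\le\exp\{-\theta^2b_M/(2p^2)\}. \tag{5}
$$
The same argument, applied to $\psi g$ on the whole cube, gives this bound for the probability that $\int(\psi g)\circ z>-3\theta$.

*All convex sets.* Every convex body $Q$ contains a polytope with at most $C(p,\theta)$ vertices and volume at least $(1-\theta/8)|Q|$. Indeed, by John's theorem we may assume after an affine map that $Q$ lies between the centred balls of radii $1$ and $p$. Comparing support functions shows that the convex hull of a $\delta$-net of $Q$ contains $(1-\delta)Q$.

Now let $Q\subseteq[0,1]^p$ have volume greater than $V_M$, which is at least $M^{-p}$. Round the vertices of its polytope to a lattice of mesh $M^{-p-1}$. By Steiner's formula, the symmetric difference created has volume $O(M^{-p-1})$. For large $M$ we obtain a polytope $Q'$ with $|Q\triangle Q'|\le\theta|Q|/4$. It belongs to a fixed family of at most $M^{C(p,\theta)}$ polytopes, and $|Q'|>V_M/2$.

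Choose $C_1$ large enough for a union bound in (5) over this family. Some labelling then satisfies $\int(\psi g)\circ z\le-3\theta$ and, for every such $Q$,
$$
\int_Q\Psi\ge3\theta|Q'|-\theta|Q|/4\ge2\theta|Q| .
$$

*Smoothing.* Fix this labelling. With independent $U_v$ uniform on $[0,\theta/p]$, define
$$
f(\mathbf x)=\mathbb E_U\,g\big((\sigma_v(\lfloor Mx_v+U_v\rfloor))_{v\in[p]}\big).
$$
This function is $H$-additive with values in $[0,1]$. The laws of $Mx_v+U_v$ and $Mx_v'+U_v$ are within $pM|x_v-x_v'|/\theta$ in total variation, which gives the Lipschitz bound. Finally, $f=g\circ z$ outside a set of measure at most $\theta$, so $\int\Psi f\le-2\theta$. ∎

### S.3 The hard maps and the proof of Theorem 4.3

Write $f_s,\Psi_s$ for the functions of Lemma S.2 with $M=2^s$.

**Lemma S.3.** *There are maps $\Xi_*$ of types (a) and (b) such that the following hold for all large $s$.*

*(H1) There are $h>0$, a set $\Gamma_s\subset[0,1-\nu h]$ with $|\Gamma_s|\asymp s^{-2}$, a number $a_s\gtrsim s^{-10}2^{-\beta s}$ and $\delta\in[0,\theta]$ such that*
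$$
\Delta_h^\nu\Xi_*(t;\mathbf x)=a_s\{f_s(\mathbf x)+\delta\}\qquad(t\in\Gamma_s,\ \mathbf x\in[0,1]^p).
$$

*(H2) If $J\le cs^{-2}2^{\beta s/\alpha}$, then for every $\boldsymbol\mu\in\mathbb R^J$ and every $\mathbf x$,*
$$
\big|\{t:|\boldsymbol\phi(t)^\top\boldsymbol\mu-\Xi_*(t;\mathbf x)|\ge c2^{-\beta s}\}\big|\ge cs^{-2}.
$$

*Proof.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that has compact support in $(0,1)$ and equals one on $[1/4,3/4]$. For $s\ge s_0$, with $s_0$ large, choose pairwise disjoint intervals $I_s\subset(0,1/2)$ and $I_s'\subset(3/4,1)$ of length $s^{-2}$. Put $\lambda_s=2^{-\beta s/\alpha}$. In each interval place $\lfloor s^{-2}/\lambda_s\rfloor$ disjoint *windows* $(t_0,t_0+\lambda_s)$. Define
$$
Y_*(t)=C_2(t-\tfrac12)_+^3+\sum_s\ \sum_{\text{windows in }I_s'}\lambda_s^\alpha\,\omega\Big(\frac{t-t_0}{\lambda_s}\Big).
$$
The bumps have disjoint supports, so their sum has bounded $C^\alpha$ norm. Since $\alpha\ge\nu$, its $\nu$th derivative is essentially bounded. Hence $Y_*\in\mathcal F_\nu$ for large $C_2$. In both cases we take $\Xi_*=c_*(Y_*+X_*)$, with $c_*>0$ small enough to meet the norm bounds.

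*Type (a).* Let $B_s$ be the $\nu$-fold integral from zero of $\omega(s^2(t-\inf I_s))$, and set
$$
X_*(t;\mathbf x)=\sum_ss^{-6}2^{-\beta s}B_s(t)f_s(\mathbf x).
$$
Every term has the required shape. We have $\|B_s\|_{C^\alpha}\lesssim s^4$, and the components of $f_s$ have $\beta$-Hölder constants $O(2^{\beta s})$. Since $\sum s^{-2}<\infty$, it follows that $\Xi_*\in\mathcal{HC}(H)$.

On $I_s$, the function $Y_*$ vanishes and all the other $B_{s'}$ have zero $\nu$th derivative. Thus (H1) holds with $\Gamma_s$ the second quarter of $I_s$, $h=s^{-2}/8$, $\delta=0$ and $a_s=c_*s^{-6}2^{-\beta s}h^\nu$.

*Type (b).* Here $\alpha=\nu\in\{1,2\}$. Let $\varpi$ be the $\nu$-fold integral from zero of
$$
u\mapsto\sum_{i=0}^\nu(-1)^i\binom\nu i\omega(3u-i).
$$
The moments of this integrand of order less than $\nu$ vanish, so $\varpi$ has compact support in $(0,1)$. Also $\varpi^{(\nu)}\le1$, with equality on $[1/12,1/4]$. Set
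$$
X_*(t;\mathbf x)=(1+\theta)\frac{t^\nu}{\nu!}-\sum_s\ \sum_{\text{windows in }I_s}\lambda_s^\nu\,\varpi\Big(\frac{t-t_0}{\lambda_s}\Big)\{1-f_s(\mathbf x)\}.
$$
Its $\nu$th derivative in $t$ is at least $\theta$ almost everywhere, so $\Xi_*$ is $c_*\theta$-strict. At each $t$ at most one window is active, and $\lambda_s^\nu=2^{-\beta s}$. Hence $\Xi_*\in\mathcal A(H)$.

Property (H1) holds with $h=\lambda_s/24$, $\delta=\theta$ and $a_s=c_*h^\nu$. The set $\Gamma_s$ is the union of $t_0+\lambda_s[1/12,1/6]$ over the windows of $I_s$.

*Property (H2).* For small $c$, at least half the windows of $I_s'$ contain no knot. On such a window, the error is a polynomial of degree at most $q$ minus $c_*\lambda_s^\alpha\omega((t-t_0)/\lambda_s)$. Since $\omega$ is not a polynomial, there are $h_0>0$ and an interval on which $|\Delta_{h_0}^{q+1}\omega|\ge c$, with all evaluation points in $(0,1)$.

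For $t$ in the rescaled interval, the error must therefore be at least $c\lambda_s^\alpha$ at one of the $q+2$ points $t+ih_0\lambda_s$. So it is at least $c2^{-\beta s}$ on a fixed fraction of each knot-free window. ∎

*Proof of Theorem 4.3.* Take the least $s\ge s_0$ with $SV_{2^s}\le\theta/4$, so that $2^s\lesssim S^{1/w}\log S$. Let $U$ be the union of those upper level sets of $u_1,\dots,u_S$ that have volume at most $V_{2^s}$. The level sets of each $u_\ell$ are nested, so $|U|\le\theta/4$.

For $t\in\Gamma_s$, put $F_t=\Delta_h^\nu\Xi(t;\cdot)$ and $Z_t=F_t-a_s(f_s+\delta)$. The function $F_t$ is a nonnegative combination of the $u_\ell=\int_0^\infty\mathbb I\{u_\ell>y\}\,dy$. By (4), the large level sets contribute nonnegatively to $\int\Psi_sF_t$. Hence
$$
-2a_s|U|-\|Z_t\|_1\le-\int_UF_t\le\int\Psi_sF_t\le-\theta a_s+\|Z_t\|_1 .
$$
Thus $\|Z_t\|_1\ge\theta a_s/4$. Since $Z_t=\Delta_h^\nu(\Xi-\Xi_*)(t;\cdot)$, integration over $\Gamma_s$ gives
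$$
2^\nu\|\Xi-\Xi_*\|_1\gtrsim s^{-12}2^{-\beta s}\gtrsim S^{-\beta/w}(\log S)^{-13}.\qquad∎
$$

### S.4 Proof of Theorem 4.4

Take $d=r$ in parts 1 and 3, and $d=w$ in part 2. Write $\varepsilon=\varepsilon_{n,d}$, so that $N\varepsilon^2=\varepsilon^{-1/\alpha-d/\beta}$. The next lemma follows the testing method of Ghosal and van der Vaart (2007).

**Lemma S.4.** *In each of parts 1–3, let $T=CN\varepsilon^2L$ and*
$$
\mathcal G_n=\{JS\le T,\ d_n(\Xi,\Xi_0)\le C\varepsilon L\},
$$
*with $C$ large. With probability tending to one, uniformly in $\Xi_0$,*
$$
\Pi_n(\mathcal G_n^c)\le e^{-N\varepsilon^2},\qquad\int d_n^2(\Xi,\Xi_0)\,d\Pi_n\le65 .
$$

*Proof. Prior mass.* Choose $J\asymp\varepsilon^{-1/\alpha}$ and a power of two $M\asymp\varepsilon^{-1/\beta}$. Since $\zeta<2\beta$, we have $M\le n^{1-c}$. With probability tending to one, every interval $((i-\frac12)/M,(i+\frac12)/M)$ with $0<i<M$ contains an observed value of every covariate. These values form an $M$-grid. Condition on such a design.

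The forest in Lemma 4.2 has $JS\lesssim N\varepsilon^2$ and depth $O(L)$. Each prescribed split has prior probability at least $\gamma^{JL+CL}/(pn)$, and each prescribed stop has probability at least $1/2$. So this value of $J$ and these trees have prior probability at least $e^{-CN\varepsilon^2L}$.

Perturb each leaf vector by an element of the cube with centre $\varepsilon\boldsymbol\iota$ and half-side $c\varepsilon J^{-2}$. By (3), this cube lies in $\mathcal C$. The perturbation therefore preserves both the leafwise constraint and (1), and it moves the map by $O(\varepsilon)$. The coefficients are bounded, so these perturbations have Gaussian probability at least $e^{-CJSL}$. Truncation and conditioning only increase the bounds. With $\bar\varepsilon^2=C_3\varepsilon^2L$ and $C_3$ large, we obtain
$$
\pi\{d_n(\Xi,\Xi_0)\le\bar\varepsilon\}\ge e^{-N\bar\varepsilon^2}. \tag{6}
$$

*Sieve.* Under FBART and S-FBART, given $J$, a tree has $i$ internal nodes with probability at most $(4\gamma^{JL})^i\le e^{-2Ji}$ for large $n$. Together with the exponential tail of $J$, this gives $\mathbb E_\pi e^{cJS}\le C$. The same holds for E-FBART, because (1) has FBART probability bounded below: take $J=q$, no splits, and all $K$ leaf vectors in $\mathcal C$.

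The cube with centre $\boldsymbol\iota$ and half-side $cJ^{-2}$ shows that the S-FBART truncation constant is at least $e^{-CJ\log J}$. Under each prior, the probability that $JS\le T$ and some coefficient exceeds $N$ in absolute value is therefore at most $CT\exp(CT\log T-N^2/2)$. Since $T=o(N)$, the sieve
$$
\mathcal S_n=\{JS\le T,\ \max\|\boldsymbol\mu_{k\ell}\|_\infty\le N\}
$$
satisfies $\pi(\mathcal S_n^c)\le e^{-3N\bar\varepsilon^2}$ once the constant in $T$ is large.

The sieve contains at most $T(Cpn)^T$ choices of $J$ and trees. Rounding the coefficients to accuracy $\bar\varepsilon/K$ gives a $\bar\varepsilon$-net of size $e^{CTL}\le e^{N\tilde\varepsilon^2}$, where $\tilde\varepsilon=C_4\varepsilon L\ge\bar\varepsilon$.

*Testing.* Identify maps with their vectors of values in $\mathbb R^N$. For each net point $\Xi_1$ with $d_n(\Xi_1,\Xi_0)\ge9\tilde\varepsilon$, project $Y-\Xi_0$ onto the unit vector in the direction $\Xi_1-\Xi_0$. Reject if any projection exceeds $4\sqrt N\tilde\varepsilon$. The type I error is at most $e^{-7N\tilde\varepsilon^2}$. The type II error at any $\Xi\in\mathcal S_n$ with $d_n(\Xi,\Xi_0)>10\tilde\varepsilon$ is at most $e^{-8N\tilde\varepsilon^2}$.

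Apply Jensen's inequality on the ball in (6). The integrated likelihood ratio is at least $\exp(Z-\frac32N\bar\varepsilon^2)$, where $Z$ is centred Gaussian with variance at most $N\bar\varepsilon^2$. It thus exceeds $e^{-2N\bar\varepsilon^2}$ with probability tending to one.

The posterior numerator over $\mathcal S_n^c\cup\{d_n>10\tilde\varepsilon\}$, restricted to the event that the test accepts, has expectation at most $2e^{-3N\bar\varepsilon^2}$. Markov's inequality proves the first claim.

Finally, the noise vector has norm at most $2\sqrt N$ with probability tending to one. The log likelihood ratio is then at most $-Nd_n^2/4$ wherever $d_n\ge8$. That region contributes at most one to the posterior second moment, which proves the second claim. ∎

Parts 1–3 follow for the posterior. For its mean, use the convexity of $d_n$ and the bound
$$
\int_{\mathcal G_n^c}d_n(\Xi,\Xi_0)\,d\Pi_n\le\big(65e^{-N\varepsilon^2}\big)^{1/2}. \tag{7}
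$$

For part 4, take $d=r$, with $J$ and $M$ as above, and fix $e\in H$ of size $r$. Divide the $(t,\mathbf x_e)$ cube into $JM^r$ cells with sides $J^{-1},M^{-1},\dots,M^{-1}$. Let $\omega_Q$ be the product of copies of $\omega$ rescaled to the cell $Q$. For small $c$ and arbitrary signs $\varsigma_Q$, the map
$$
t^\nu/10+c\varepsilon\sum_Q\varsigma_Q\omega_Q
$$
lies in $\mathcal A(H)$. It has the required shape because $\varepsilon J^\nu\lesssim1$.

Give the signs independent uniform priors, and put $s_Q=c^2\varepsilon^2\sum_{i,j}\omega_Q^2(t_{ij},\mathbf x_i)$. Given the design, each cell is a two-point Gaussian problem. Its Bayes squared error is at least $s_Q\Phi(-\sqrt{s_Q})$, where $\Phi$ is the standard normal distribution function.

We have $\mathbb Es_Q\asymp1$. Also $s_Q$ is a sum of $n$ independent terms in $[0,m\varepsilon^2]$, so $\operatorname{Var}s_Q\le m\varepsilon^2\,\mathbb Es_Q\to0$ by (2). The Bayes risk in $d_n^2$ is therefore at least $cJM^r/N\asymp\varepsilon^2$. ∎

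### S.5 Proof of Theorem 4.5

The upper bounds are Theorem 4.4(2). Put $\varepsilon=\varepsilon_{n,w}$ and $b=30+3/\alpha+w$. Choose $s$ with $2^{-\beta s}\asymp\varepsilon L^{-b}$, so that $s\asymp L$. With $h$ and $\Gamma_s$ from (H1), define
$$
W(t,\mathbf x)=\Psi_s(\mathbf x)\sum_{i=0}^\nu(-1)^{\nu-i}\binom\nu i\mathbb I_{\Gamma_s+ih}(t),
$$
so that $|W|\le4$. Let $P_N$ be the empirical measure of the $N$ design points, and let $P$ be Lebesgue measure. For a forest $\Xi$, write $R=\Xi-\Xi_*$. We will show that, with probability tending to one,
$$
P_N(WR)\ge c\varepsilon L^{-b-12}\quad\text{for all }\Xi\in\mathcal G_n\text{ whose leaf vectors lie in }\mathcal C. \tag{8}
$$

*Step 1: passing from the design to Lebesgue measure.* Consider the sets $\{\pm R>y\}$, for $y\ge0$ and all forests with $JS\le T$ and arbitrary cutpoints. On any $n$ points, $S$ boxes have at most $(n+1)^{2pS}$ joint traces. Given $J$ and these traces, the sets are determined by the signs of $n$ affine functions of $JS+1$ parameters. There are at most $(Cn)^{JS+1}$ such sign patterns. The class therefore has at most $e^{CT\log n}$ traces.

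The measure $P_N$ is an average of $m$ empirical measures, each formed from $n$ independent uniform points. Symmetrization and the maximal inequality for a finite class give, for $W'\in\{1,W\}$,
$$
\mathbb E\sup\big|(P_N-P)(W'\,\mathbb I\{\pm R>y\})\big|\lesssim(T\log n/n)^{1/2}\lesssim(m\varepsilon^2)^{1/2}L .
$$
By (2), both suprema are at most $N^{-c}$ with probability tending to one. Work on this event, and fix $\Xi$ as in (8).

Let $\bar R$ be $R$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda=\varepsilon L^{b+15}$. Integrate the last bound over $y\in[0,\Lambda]$, and use $|R-\bar R|\le R^2/\Lambda$ and $P_NR^2\lesssim\varepsilon^2L^2$. This yields
$$
P\bar R^2\lesssim\varepsilon^2L^2,\qquad
P(|R|>\Lambda)\lesssim L^{-2b-28},\qquad
|P_N(WR)-P(W\bar R)|\lesssim\varepsilon L^{-b-13}. \tag{9}
$$

*Step 2: the forest has few leaves.* Choose $s'$ with $2^{-\beta s'}\asymp\varepsilon L^3$. If $J\le c(s')^{-2}2^{\beta s'/\alpha}$, then (H2) gives $P\bar R^2\gtrsim\varepsilon^2L^4$, contradicting (9). Hence $J\gtrsim\varepsilon^{-1/\alpha}L^{-2-3/\alpha}$, and
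$$
S\le T/J\lesssim\varepsilon^{-w/\beta}L^{3+3/\alpha}.
$$
Since $w/\beta\ge3$, it follows that
$$
SV_{2^s}\lesssim L^{3+3/\alpha+w-bw/\beta}\le L^{-2b-27}. \tag{10}
$$

*Step 3: applying the certificate.* For $t\in\Gamma_s$, put
$$
F_t=\Delta_h^\nu\Xi(t;\cdot),\qquad Z_t=\Delta_h^\nu\bar R(t;\cdot),\qquad
E_t=\Big\{\mathbf x:\max_{0\le i\le\nu}|R(t+ih;\mathbf x)|>\Lambda\Big\}.
$$
The leafwise constraint makes $F_t$ a nonnegative combination of leaf indicators. Outside $E_t$, (H1) gives $F_t=a_s(f_s+\delta)+Z_t$.

Call a leaf $D$ *exceptional* if $|D|\le V_{2^s}$ or $|D\cap E_t|>\theta|D|$. Let $O_t$ be the union of $E_t$ and the exceptional leaves. The maximal averaging operator over axis-parallel boxes is bounded on $L_2(\mathbb R^p)$ (Jessen, Marcinkiewicz and Zygmund, 1935). Its value at $\mathbb I_{E_t}$ exceeds $\theta$ on every leaf of the second kind, so
$$
|O_t|\le SV_{2^s}+C|E_t| .
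$$
By (9) and (10),
$$
u:=\int_{\Gamma_s}|O_t|\,dt\lesssim L^{-2b-27}.
$$

For a leaf that is not exceptional, (4) gives $\int_{D\setminus E_t}\Psi_s\ge\theta|D|\ge0$. Consequently,
$$
\int_{E_t^c}\Psi_sF_t\ge-\int_{O_t\setminus E_t}F_t\ge-2a_s|O_t\setminus E_t|-\int_{O_t\setminus E_t}|Z_t| .
$$
Also by (4), $\int_{E_t^c}\Psi_s(f_s+\delta)\le-\theta+2|E_t|$. Combining the two inequalities and adding the integral over $E_t$, we find
$$
\int\Psi_sZ_t\ge\theta a_s-2a_s|O_t|-\int_{O_t}|Z_t| .
$$
Integrate over $\Gamma_s$, and apply the Cauchy–Schwarz inequality with (9):
$$
P(W\bar R)\ge a_s(\theta|\Gamma_s|-2u)-Cu^{1/2}\varepsilon L
\ge c\varepsilon L^{-b-12}-C\varepsilon L^{-b-25/2}.
$$
Together with the last bound in (9), this proves (8).

*Step 4: draws and the mean.* Since $|P_N(WR)|\le4d_n(\Xi,\Xi_*)$, inequality (8) and Lemma S.4 give the lower bound for posterior draws, with $B=b+13$. By linearity, (7) and (8),
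$$
4d_n(\widehat\Xi_n,\Xi_*)\ge\int P_N(WR)\,d\Pi_n
\ge c\varepsilon L^{-b-12}\,\Pi_n(\mathcal G_n)-4\big(65e^{-N\varepsilon^2}\big)^{1/2}.
$$
The last term is smaller than every negative power of $N$. This gives the lower bound for the posterior mean. ∎
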